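# SHARP TOLERANCES FOR NONQUADRATIC MULTIPLIER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luque proved that the method of multipliers with a nonquadratic penalty $\phi(|\cdot|)$ has a convergent dual sequence if every Augmented Lagrangian is minimized exactly. We determine how much error this conclusion tolerates. The programs are convex, with a nonempty but possibly unbounded multiplier set, and the penalty parameters $c_k$ are bounded away from zero. The $k$-th primal iterate minimizes the ordinary Lagrangian at the updated multiplier to within $\delta_k/c_k$, where $\{\delta_k\}$ is nonincreasing. The penalty is $\phi$ composed with a smooth strictly convex norm, where $\phi$ and its conjugate $\psi$ are finite and differentiable. For a non-Euclidean norm and at least three constraints, convergence is guaranteed if and only if $\sum\psi^{-1}(\delta_k)<\infty$. For a Euclidean norm and at least two constraints, it is guaranteed if and only if $\sum\omega(\delta_k)<\infty$, with an explicit $\omega\le\psi^{-1}$. For $\psi(s)=|s|^p/p$ the conditions read $\sum\delta_k^{1/p}<\infty$ and $\sum\delta_k^{\min\{2/p,\,1/(p-1)\}}<\infty$, and they remain necessary and sufficient when the error is measured in the Augmented Lagrangian. We also treat separable penalties, and characterize the even penalties for which the exact method with bounded parameters always converges.

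**Key words.** Convex program, multiplier method, nonquadratic penalty, inexact minimization, global convergence.

## 1. Introduction

The subject of this paper is the accuracy with which the subproblems of a nonquadratic multiplier method have to be solved. The problem is the convex program

(P) minimize $f_0(x)$, subject to $f(x)=(f_1(x),\dots,f_m(x))\le0$,

with ordinary Lagrangian $L_0(x,y)=f_0(x)+\langle y,f(x)\rangle$ and dual function $g(y)=\inf_xL_0(x,y)$, $y\ge0$. A penalty $\Phi$ and a parameter $c>0$ define the Augmented Lagrangian

$$L_c(x,y)=f_0(x)+\min_{u\ge f(x)}\,[\langle y,u\rangle+c^{-1}\Phi(cu)].$$

The method obtains $x^k$ by minimizing $L_{c_k}(\cdot,y^k)$, and then computes $y^{k+1}$ from $x^k$.

Luque (1986, th 4.1) took $\Phi=\phi(|\cdot|)$, with $|\cdot|$ the usual norm. Without assuming compactness of the multiplier set, he showed that $\{y^k\}$ converges to a multiplier and that $\{x^k\}$ is asymptotically feasible and optimal. He required exact minimization, and pointed to the difficulty of error estimates for nonquadratic penalties. Here the $k$-th minimization may have an error $\delta_k/c_k$ in value.

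For the quadratic penalty, Rockafellar (1976) proved convergence when $\sum\sqrt{\delta_k}<\infty$. The weaker condition $\sum\delta_k<\infty$ is known from the theory of $\varepsilon$-subgradient methods (Correa and Lemaréchal 1993, Kiwiel 1997).

Less is known for other penalties. Kort and Bertsekas (1976) studied separable ones under compactness assumptions. Laude and Patrinos (2023), following Luque, obtain convergence for Euclidean norms when the distances to the exact proximal points are summable. Their results for other penalties concern subsequences. Lee and Park (2026) give rates in general smooth norms for the exact method with a uniformly concave dual function. The closest work is that of Oikonomidis, Bodard, Laude and Patrinos (2023), where $\Phi^*$ is proportional to the $p$-th power of the $\ell^2$ or $\ell^p$ norm, $p\ge2$. They obtain rates for the dual values with errors of order $k^{-p}$, and optimality of dual cluster points when the multiplier set is bounded.

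We find conditions on a nonincreasing sequence $\{\delta_k\}$ that are necessary and sufficient for Luque's convergence conclusions to hold on all programs. They cover every $\phi$ in his class and, for $m\ge3$, every smooth strictly convex norm. They depend on the norm only through whether it is *Euclidean*, that is, induced by some inner product. For example, let $m\ge3$, $\Phi^*=\|\cdot\|^p/p$ with $p>1$, and $\delta_k=(k+1)^{-a}$. Convergence is guaranteed exactly when

$$a>\max\{p/2,\ p-1\}\quad\text{(Euclidean norms)},\qquad a>p\quad\text{(all other norms)}.$$

Thus, for $p=2$, Rockafellar's condition is the sharp one in every non-Euclidean norm. For the $\ell^p$ norm with $p\neq2$, errors of order $k^{-p}$ just fail to guarantee convergence of the multipliers.

Section 2 collects the duality relations for one inexact step, and section 3 defines the method. Section 4 proves a length estimate for perturbed paths. It replaces the monotonicity of the distance to a multiplier, which is not available for non-Euclidean penalties. Section 5 gives the sufficient conditions, which need no monotonicity of $\{\delta_k\}$ and no restriction on $m$.

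The last section proves necessity and states the main result, theorem 6.2. Necessity is meant in the worst case: on some program, some iterates that meet the tolerances have a nonconvergent dual sequence. The cases with few constraints left out of theorem 6.2 are covered by the sufficient conditions only. Rates of convergence are not studied.

## 2. Duality relations

Let $f_0,\dots,f_m$ be closed proper convex functions on $\mathbb R^n$, all finite on $C=\operatorname{dom}f_0$. Minimization in $x$ is always over $C$. We put $g=-\infty$ outside $\mathbb R^m_+$, so that $g$ is upper semicontinuous and concave. Let

$$q(u)=\inf\{f_0(x)\mid f(x)\le u\},\qquad \bar f=q(0).$$

Then $q$ is convex and $g(y)=\inf_u[q(u)+\langle y,u\rangle]\le\bar f$. Our standing assumption is

(A) $\bar f$ is finite, and the multiplier set $\bar Y=\{y\mid g(y)=\bar f\}$ is nonempty.

It implies

$$q(u)\ge\bar f-\langle y^*,u\rangle\qquad(y^*\in\bar Y,\ u\in\mathbb R^m).\tag{2.1}$$

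A *penalty* is a convex function $\Phi:\mathbb R^m\to[0,\infty)$ with $\Phi(0)=0$, such that $\Phi$ and its conjugate $\Psi=\Phi^*$ are finite and differentiable. Both functions are then strictly convex, grow superlinearly, and are positive away from $0$. Their gradients are mutually inverse homeomorphisms fixing $0$ (Rockafellar 1970, §26), and

$$\langle v,d\rangle=\Phi(v)+\Psi(d)\quad\text{if and only if}\quad v=\nabla\Psi(d).\tag{2.2}$$

Throughout, $\phi$ is an even penalty on $\mathbb R$, $\psi=\phi^*$, and $\psi^{-1}$ is the inverse of $\psi$ on $[0,\infty)$. By convexity,

$$\psi(s)\le s\psi'(s)\le\psi(2s),\qquad M\psi(s)\le\psi(Ms)\qquad(s\ge0,\ M\ge1).\tag{2.3}$$

A *norm penalty* has the form $\Phi=\phi(\|\cdot\|_*)$, $\Psi=\psi(\|\cdot\|)$, where $\|\cdot\|$ and $\|\cdot\|_*$ are dual norms, both differentiable away from $0$. A *separable penalty* has the form $\Phi(v)=\sum_i\phi(v_i)$, $\Psi(d)=\sum_i\psi(d_i)$.

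It is convenient to define the Augmented Lagrangian by

$$L_c(x,y)=\max_{z\ge0}\,[L_0(x,z)-c^{-1}\Psi(z-y)],\tag{2.4}$$

and to put $g_c(y)=\inf_xL_c(x,y)$. The proof below shows that (2.4) agrees with the formula of section 1. The unique maximizer $y^+$ in (2.4) is the updated multiplier. For a separable penalty it is the positive part of $y+\nabla\Phi(cf(x))$, but we use only its definition.

**Theorem 2.1.** *Let $x\in C$, $y\in\mathbb R^m$ and $c>0$. Put $d=y^+-y$, $v=\nabla\Psi(d)$, $u=v/c$, and*

$$\Delta=c\,[L_0(x,y^+)-g(y^+)],\qquad\Delta'=c\,[L_c(x,y)-g_c(y)].$$

*(a) One has $f(x)\le u$, $\langle y^+,u-f(x)\rangle=0$, and $L_c(x,y)=f_0(x)+\langle y,u\rangle+c^{-1}\Phi(v)$.*

*(b) One has*

$$g_c(y)=\inf_w\,[q(w)+\langle y,w\rangle+c^{-1}\Phi(cw)]=\max_z\,[g(z)-c^{-1}\Psi(z-y)]\le\bar f.$$

*The maximum is attained at a unique point $y+\hat d$, and $c^{-1}\nabla\Psi(\hat d)\in\partial g(y+\hat d)$.*

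*(c) One has $\Phi(v)+\Psi(\hat d)-\langle v,\hat d\rangle\le\Delta'\le\Delta$, and $\Delta'=0$ implies $\Delta=0$.*

*(d) If $\Delta<\infty$, then $c\,[g(z)-g(y^+)]\le\langle v,z-y^+\rangle+\Delta$ for all $z$.*

Proof. The first two assertions of (a) are the optimality conditions for (2.4). The third follows from them and (2.2). For $w\ge f(x)$, Young's inequality gives

$$L_c(x,y)\le f_0(x)+\langle y^+,w\rangle-c^{-1}\Psi(d)\le f_0(x)+\langle y,w\rangle+c^{-1}\Phi(cw),$$

with equality for $w=u$. Minimizing over $x$ and $w$ gives the first equality in (b). The second is Fenchel's duality theorem (Rockafellar 1970, th 31.1), which applies because $q$ is proper convex and $\Phi$ is finite. The rest of (b) holds because $g\le\bar f$ and $\Psi$ is nonnegative, strictly convex and differentiable.

By (a), for all $z$,

$$g(z)\le f_0(x)+\langle z,u\rangle=L_0(x,y^+)+\langle u,z-y^+\rangle.$$

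This proves (d). With $z=y+\hat d$, and the expressions for $L_c$ and $g_c$ in (a) and (b), it also gives the first inequality in (c). The second follows by taking $z=y^+$ in (b). If $\Delta'=0$, then $\hat d=d$ by (2.2), and hence $\Delta=\Delta'$. QED

## 3. The inexact method of multipliers

Let $y^0\in\mathbb R^m$, parameters $c_k$ and tolerances $\delta_k\ge0$ be given. As in Luque's theorem, we always assume that $\inf c_k>0$. At iteration $k$ the method selects $x^k\in C$, and takes as $y^{k+1}$ the maximizer in (2.4) for $(x^k,y^k,c_k)$. The selection must pass the test

(T) $\quad L_0(x^k,y^{k+1})-g(y^{k+1})\le\delta_k/c_k$.

This is a test of $\varepsilon$-subgradient type, as in Kiwiel (1997) and Oikonomidis et al. (2023). For power penalties we also consider Rockafellar's test

(T′) $\quad L_{c_k}(x^k,y^k)-g_{c_k}(y^k)\le\delta_k/c_k$.

By theorem 2.1(c), (T) implies (T′), and for $\delta_k=0$ both say that $x^k$ minimizes the Augmented Lagrangian exactly.

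We write $d^k,v^k,u^k,\hat d^k$ for the vectors of theorem 2.1 at iteration $k$. Under (T), $g(y^{k+1})$ is finite and theorem 2.1(d) gives

$$g(y^{k+1})\ge g(y^k)+(\langle v^k,d^k\rangle-\delta_k)/c_k.\tag{3.1}$$

So the dual values ascend up to the tolerance.

An infinite sequence $\{(x^k,y^k)\}$ generated in this way is a *run*. It is *convergent* if

1. $\{y^k\}$ converges to a point of $\bar Y$, and
2. $\limsup f_i(x^k)\le0$ for $i\ge1$, $f_0(x^k)\to\bar f$, and every cluster point of $\{x^k\}$ solves (P).

The sequence $\{\delta_k\}$ is *admissible* for $\Phi$ if every run with test (T) is convergent, for every program with $m$ constraints satisfying (A), every $y^0$, and every $\{c_k\}$ bounded away from zero.

**Theorem 3.1.** *Consider a run with test (T′) in which $\delta_k\to0$, $\{y^k\}$ is bounded and $d^k\to0$. Then property 2 holds, and all cluster points of $\{y^k\}$ lie in $\bar Y$. Under (T), also $g(y^k)\to\bar f$.*

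Proof. We have $v^k\to0$, so $f(x^k)\le u^k\to0$. By (2.1), (T′) and theorem 2.1(a,b),

$$\bar f-\langle y^*,u^k\rangle\le f_0(x^k)\le\bar f+\delta_k/c_k-\langle y^k,u^k\rangle.$$

Hence $f_0(x^k)\to\bar f$, and closedness of the $f_i$ gives property 2.

By theorem 2.1(a), both $L_0(x^k,y^{k+1})$ and $L_{c_k}(x^k,y^k)$ tend to $\bar f$. The first limit gives the last assertion. The second gives $g(y^k+\hat d^k)\ge g_{c_k}(y^k)\to\bar f$.

By theorem 2.1(c), $\Psi(\hat d^k)\le\delta_k+|v^k||\hat d^k|$. For each $r>0$, the ratio $\Psi(d)/|d|$ is bounded away from zero on $|d|\ge r$. Therefore $\hat d^k\to0$, and upper semicontinuity of $g$ finishes the proof. QED

## 4. Paths and nested convex sets

Consider a finite path $z_0,z_1,\dots$ in $\mathbb R^m$, each of whose steps is declared *guided* or *free*. A guided step from $a$ to $b$ carries a closed convex set $K$ containing $b$. These sets are assumed to be totally ordered by inclusion, but they may occur along the path in any order. Let $G$ and $E$ be the total lengths of the guided and the free steps. We seek an estimate

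$$G\le\Lambda\,(|z_0-z^*|+E)\quad\text{for every }z^*\text{ lying in all the sets}.\tag{4.1}$$

Length bounds for steepest descent curves and self-contracted curves are due to Manselli and Pucci (1991), Daniilidis, David, Durand-Cartagena and Lemenant (2015), and Stepanov and Teplitskaya (2017). From this literature we borrow the idea of measuring progress by support functions in finitely many directions (see also Daniilidis, Deville and Durand-Cartagena 2018). Our paths are not self-contracted, and a short free step may lead back to a much larger set. We therefore need a measure of progress that is Lipschitz in the current point.

Call $w$ an *$\alpha$-normal* of a guided step if

$$\langle w,a-z\rangle\ge\alpha|a-b|\quad\text{for all }z\in K.$$

**Theorem 4.1.** *For every integer $N\ge1$ and $\alpha\in(0,1]$ there are $\epsilon,\Lambda>0$ with the following property. If $e_1,\dots,e_N$ lie in the unit ball, and every guided step has an $\alpha$-normal within $\epsilon$ of some $e_i$, then (4.1) holds.*

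Proof. Put $\mu=\alpha/(4N)$ and $\epsilon=\alpha\mu^N/(8N^2)$. Intersect the sets with a closed ball containing the path and $z^*$. List them as $K_1\subseteq\dots\subseteq K_J$, and let $K_0=\{z^*\}$. Define

$$h_i(y,j)=\max_{z\in K_j}\,[\langle e_i,z-y\rangle-\epsilon|z-y|]\qquad(j=0,\dots,J).$$

Extend $h_i(y,\cdot)$ to $[0,\infty)$ by linear interpolation, with slope $1$ beyond $J$. It is continuous and nondecreasing, and for all $a,b,t$,

$$|h_i(b,t)-h_i(a,t)+\langle e_i,b-a\rangle|\le\epsilon|a-b|.\tag{4.2}$$

For $r\in\mathbb R^N_+$ let $I(t)=\{i\mid r_i>t\}$ and

$$F(y,r)=\int_0^\infty\mu^{\#I(t)}\sum_{i\in I(t)}\partial_th_i(y,t)\,dt.$$

Call $r$ *feasible* for $y$ if $h_i(y,r_i)\ge0$ for all $i$. Let $V(y)$ be the infimum of $F(y,r)$ over feasible $r$. Then $0\le V<\infty$ and $V(z^*)=0$. We use two properties of $F$.

(i) $|F(b,r)-F(a,r)|\le2N^2\epsilon|a-b|$. Indeed, $F(y,r)$ is a sum of at most $N^2$ differences $h_i(y,t')-h_i(y,t)$ with weights at most $1$, and (4.2) applies to each.

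(ii) Suppose one coordinate $r_i$ is raised to $r_i'$, and that before this $\#I(t)\ge l$ on $[r_i,r_i')$. Then $F(y,r)$ grows by at most $\mu^{l+1}[h_i(y,r_i')-h_i(y,r_i)]$. This bounds the new term, and the weights of the other terms do not increase.

Let $a,b$ be any points, let $\ell=|a-b|$, and let $r$ be feasible for $a$. By (4.2), $h_i(b,r_i)\ge-2\ell$. Raise each coordinate that is infeasible for $b$ to the first zero of $h_i(b,\cdot)$. By (i) and (ii),

$$V(b)\le V(a)+4N^2\ell.\tag{4.3}$$

Now let the step from $a$ to $b$ be guided, with set $K_j$ and $\ell>0$. The hypothesis gives an index $i_0$ with $h_{i_0}(a,j)\le-\alpha\ell$. Also $h_i(b,j)\ge0$ for all $i$, since $b\in K_j$. If $r$ is feasible for $a$, then $r_{i_0}>j$, so $l=\#I(j)\ge1$. We make three changes.

First, replace every $r_i$ by $\min\{r_i,j\}$. Since $\#I(t)\le l$ for $t\ge j$, this lowers $F(a,r)$ by at least $\mu^l\alpha\ell$. Second, replace $a$ by $b$, which costs at most $2N^2\epsilon\ell$. Third, raise the coordinates that are infeasible for $b$, as above. These were not affected by the first change, and none has to be raised beyond $j$. Since $\#I(t)\ge l$ for $t<j$, the cost is at most $2N\mu^{l+1}\ell$.

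The total change is at most $(-\alpha\mu^l+\alpha\mu^N/4+\alpha\mu^l/2)\ell$. Therefore

$$V(b)\le V(a)-\alpha\mu^N\ell/4.$$

Sum this over the guided steps and (4.3) over the free ones. Since $V(z_0)\le4N^2|z_0-z^*|$ by (4.3), we obtain (4.1). QED

A net of directions does not reduce the general case to theorem 4.1, because $\epsilon$ decreases too fast with $N$. An induction on the number of independent normals overcomes this.

**Theorem 4.2.** *Let $\alpha\in(0,1]$. If every guided step satisfies $\operatorname{dist}(a,K)\ge\alpha|a-b|$, then (4.1) holds with $\Lambda$ depending only on $m$ and $\alpha$.*

Proof. Say that a guided step has *rank $(j,\alpha)$* if it is supplied with $\alpha$-normals $w_1,\dots,w_j$ in the unit ball such that $|w_1\wedge\dots\wedge w_j|\ge\alpha$. Let $(Q_j)$ be the following statement: for each $\alpha\in(0,1]$, (4.1) holds for all paths whose guided steps have rank $(j,\alpha)$, with a constant depending only on $m,j,\alpha$.

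The theorem follows from $(Q_1)$. Indeed, null steps may be declared free. For the other guided steps, the unit vector pointing to $a$ from its projection on $K$ is an $\alpha$-normal. The statement $(Q_{m+1})$ is trivial, since there can be no guided steps. We deduce $(Q_j)$ from $(Q_{j+1})$.

*Flat pieces.* Let $N$ be the size of an $\alpha/(4j)$-net in the unit ball of $\mathbb R^j$. Let $\epsilon_0,\Lambda_0$ be given by theorem 4.1 for $N$ and $\alpha/2$, and put $\epsilon=\min\{\epsilon_0/2,\alpha/(2j)\}$. Call a subpath *flat* if all its supplied normals lie within $\epsilon$ of one $j$-dimensional subspace $S$.

Fix such a net in the unit ball of $S$. For a guided step of the subpath, the projections $w_i'$ of its normals on $S$ satisfy $|w_1'\wedge\dots\wedge w_j'|\ge\alpha-j\epsilon\ge\alpha/2$. So they form a basis of $S$ whose coordinate functionals have norm at most $2/\alpha$. A net point nearest to $j^{-1}\sum w_i'$ is therefore $\sum\lambda_iw_i'$ with $1/(2j)\le\lambda_i\le3/(2j)$. The vector $\sum\lambda_iw_i$ is an $\alpha/2$-normal within $\epsilon_0$ of that net point. Thus flat subpaths satisfy (4.1) with constant $\Lambda_0$.

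*Blocks.* Starting at $z_0$, let $S$ be the span of the normals of the first guided step. End the first block with the first guided step that has a supplied normal at distance more than $\epsilon$ from $S$. Repeat from there. This cuts the path into blocks and a flat remainder. Among the normals of each block there are $w_1,\dots,w_{j+1}$ with

$$|w_1\wedge\dots\wedge w_{j+1}|\ge\alpha\epsilon.\tag{4.4}$$

Consider a block from $a$ to $b$, with total length $L$ and free length $E'$. Let $K$ be the smallest of its sets, and let $b'\in K$ be the endpoint of a guided step of the block that carries $K$.

Take $z\in K$ and a terminal part of the block, starting at $a'$. Without its last step, this part is flat and has length $L'\le(\Lambda_0+1)(|a'-z|+E')$. The last step has an $\alpha$-normal in the unit ball, so its length is at most $(|a'-z|+L')/\alpha$. The whole terminal part thus has length at most $\Lambda_1(|a'-z|+E')$, where $\Lambda_1=2(\Lambda_0+2)/\alpha$. Taking first $a'=a$ and then $a'=z=b'$, we get

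$$L\le\Lambda_1(\operatorname{dist}(a,K)+E'),\qquad|b-b'|\le\Lambda_1E'.\tag{4.5}$$

*Replacing the blocks.* If $L\le2\Lambda_1E'$, replace the block by one free step from $a$ to $b$. Otherwise replace it by a guided step from $a$ to $b'$ with set $K$, followed by a free step to $b$. In this second case (4.5) gives

$$L/(2\Lambda_1)\le\operatorname{dist}(a,K)\le|a-b'|\le L.$$

Choose a unit vector $w_0$ with $\langle w_0,a-z\rangle\ge L/(2\Lambda_1)$ on $K$. The vectors in (4.4) satisfy $\langle w_i,a-z\rangle\ge-L$ on $K$, because $K$ is the smallest set and all points of the block are within $L$ of $a$. With $\theta=1/(8\Lambda_1)$, the vectors

$$\tilde w_0=w_0/2,\qquad\tilde w_i=w_0/2+\theta w_i\quad(1\le i\le j+1)$$

are therefore $\theta$-normals of the new guided step, and they lie in the unit ball.

The product $\bigwedge_{i=1}^{j+1}(\tilde w_i-\tilde w_0)$ has norm at least $\theta^{j+1}\alpha\epsilon$. It expands into $j+2$ signed products of $j+1$ of the vectors $\tilde w_0,\dots,\tilde w_{j+1}$. Hence the new step has rank $(j+1,\alpha')$, with $\alpha'=\theta^{j+1}\alpha\epsilon/(j+2)$.

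The path made of the replaced blocks has free length at most $2\Lambda_1E$. By $(Q_{j+1})$, its guided length $G'$ is at most a constant times $|z_0-z^*|+E$. The original blocks have total length at most $2\Lambda_1(G'+E)$. The remainder is flat and starts within that distance of $z_0$, so its guided length has a bound of the same form. This proves $(Q_j)$. QED

## 5. Convergence of the method of multipliers

Theorem 4.2 applies to penalties that satisfy, for some $\alpha\in(0,1]$, the *angle condition*

$$\langle\nabla\Psi(d),d\rangle\ge\alpha\,|\nabla\Psi(d)|\,|d|.\tag{5.1}$$

Norm penalties satisfy it for all $d$, since the left side equals $\|\nabla\Psi(d)\|_*\|d\|$. Separable penalties satisfy it for all $d$ with $\alpha=1/m$, since the left side is at least $\|\nabla\Psi(d)\|_\infty\|d\|_\infty$. Put

$$\rho(\delta)=\max\{|d|\mid\Psi(d)\le\delta\}.$$

By convexity, $\rho(M\delta)\le M\rho(\delta)$ for $M\ge1$. For norm penalties and separable penalties, $\rho$ lies between two positive multiples of $\psi^{-1}$.

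**Theorem 5.1.** *Let $\sum\rho(\delta_k)<\infty$. If (5.1) holds for all $d$, then every run with test (T) is convergent, and*

$$\sum_k|y^{k+1}-y^k|\le\Lambda\Big(\operatorname{dist}(y^0,\bar Y)+\sum_k\rho(\delta_k)\Big),$$

*with $\Lambda$ depending only on $m$ and $\alpha$. If (5.1) holds only near $0$, then every run with test (T) and bounded $\{c_k\}$ is convergent.*

Proof. Since $\rho(\delta)\ge\min\{\delta,1\}\rho(1)$, we have $\sum\delta_k<\infty$. Suppose first that (5.1) holds everywhere.

Declare the step from $y^k$ to $y^{k+1}$ free if $\langle v^k,d^k\rangle\le2\delta_k$. By (2.2), such a step has length at most $2\rho(\delta_k)$. Declare the other steps guided, with sets $K_k=\{z\mid g(z)\ge g(y^{k+1})\}$. These sets are closed, convex and totally ordered, and they contain $\bar Y$. For $z\in K_k$, theorem 2.1(d) gives

$$\langle v^k,z-y^k\rangle\ge\langle v^k,d^k\rangle-\delta_k\ge\tfrac12\langle v^k,d^k\rangle\ge\tfrac\alpha2|v^k||d^k|.$$

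Hence $\operatorname{dist}(y^k,K_k)\ge\alpha|d^k|/2$. Theorem 4.2, applied to each initial segment, gives the length estimate. So $\{y^k\}$ converges, and theorem 3.1 shows that the run is convergent.

In the second case, summing (3.1) over $k\ge1$ gives $\sum\langle v^k,d^k\rangle/c_k<\infty$. As $\{c_k\}$ is bounded, $d^k\to0$ by (2.2). The first argument then applies from some index on. QED

Euclidean norms tolerate larger errors. Define $\omega(0)=0$ and, for $\delta>0$,

$$\omega(\delta)=\sup_{0<s\le\psi^{-1}(\delta)}\min\Big\{s,\ \frac{\delta s^2}{\psi(s)}\Big\}.$$

This function is nondecreasing, and $0<\omega(\delta)\le\psi^{-1}(\delta)$ for $\delta>0$. For $\psi(s)=|s|^p/p$ and $p\delta\le1$ it equals $(p\delta)^{\min\{2/p,\,1/(p-1)\}}$. The next proof adapts the quasi-Fejér argument familiar from the quadratic case.

**Theorem 5.2.** *Let $\Phi$ be a norm penalty with a Euclidean norm. If $\sum\omega(\delta_k)<\infty$, then every run with test (T) is convergent.*

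Proof. The hypothesis implies $\delta_k\to0$. For $y^*\in\bar Y$, theorem 2.1(d) gives

$$\langle v^k,y^k-y^*\rangle\le M\delta_k-\tfrac34\langle v^k,d^k\rangle\tag{5.2}$$

with $M=1$. In the rest of the proof we use only (T′), and (5.2) with some constant $M\ge1$.

Let $D_k=\|y^k-y^*\|$. For a nonzero step put $s=\|d^k\|$ and $t=\psi'(s)$. If $\|d\|^2=\langle Ad,d\rangle$ with $A$ symmetric, then $Ad^k=(s/t)v^k$ and $\langle v^k,d^k\rangle=st$. Thus

$$D_{k+1}^2=D_k^2+s^2+2(s/t)\langle v^k,y^k-y^*\rangle\le D_k^2-s^2/2+2M\delta_ks/t.$$

If $st\ge8M\delta_k$, this gives $D_{k+1}^2\le D_k^2-s^2/4$.

If $st<8M\delta_k$, then (2.3) shows that $s'=s/(8M)$ satisfies $\psi(s')\le st/(8M)<\delta_k$. Using $s'$ in the definition of $\omega$, we obtain

$$\min\{s,\ \delta_ks/t\}\le8M\omega(\delta_k).$$

So either $D_{k+1}\le D_k+8M\omega(\delta_k)$, or $D_{k+1}^2\le D_k^2+16M^2\omega(\delta_k)$.

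In all cases,

$$(1+D_{k+1}^2)^{1/2}\le(1+D_k^2)^{1/2}+8M^2\omega(\delta_k).$$

Hence $\{D_k\}$ converges for every $y^*\in\bar Y$. The steps of the first kind tend to $0$ because $D_k^2-D_{k+1}^2\to0$. Those of the second kind do so because $\delta_k\to0$. By theorem 3.1, property 2 holds and $\{y^k\}$ has a cluster point in $\bar Y$. Taking this point as $y^*$ gives $D_k\to0$. QED

For power penalties the weaker test suffices.

**Theorem 5.3.** *Let $\Phi$ be a norm penalty with $\psi(s)=|s|^p/p$, $p>1$. Every run with test (T′) is convergent if $\sum\delta_k^{1/p}<\infty$. If the norm is Euclidean, $\sum\omega(\delta_k)<\infty$ suffices.*

Proof. Consider the path $y^0,\ y^0+\hat d^0,\ y^1,\ y^1+\hat d^1,\dots$. Declare the step from $y^k$ to $y^k+\hat d^k$ guided, with set $\{g\ge g(y^k+\hat d^k)\}$, and declare the other steps free. By theorem 2.1(b) and (5.1), theorem 4.2 applies. For every $l$,

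$$\sum_{k\le l}|\hat d^k|\le\Lambda\Big(|y^0-y^*|+\sum_{k\le l}|d^k-\hat d^k|\Big).\tag{5.3}$$

The function $\Phi(\nabla\Psi(d))+\Psi(\hat d)-\langle\nabla\Psi(d),\hat d\rangle$ is continuous and positively homogeneous of degree $p$ in $(d,\hat d)$. By (2.2) it has a positive minimum on the compact set $|d-\hat d|=1$, $|\hat d|\le2\Lambda$. Theorem 2.1(c) therefore gives a constant $\kappa$ such that

$$|d^k-\hat d^k|\le|\hat d^k|/(2\Lambda)+\kappa\delta_k^{1/p}.$$

Substitution in (5.3) shows that $\sum|\hat d^k|$ is finite, and hence so is $\sum|d^k|$. Theorem 3.1 gives the first assertion.

For the second it is enough to verify (5.2). Let $p'=p/(p-1)$, and fix $\theta\in(0,1)$ with $1-\theta^{p'}\ge\frac34p'(1-\theta)$. We omit the index $k$. By convexity, $q(\theta u)\le\theta f_0(x)+(1-\theta)\bar f$. Taking $w=\theta u$ in theorem 2.1(b), and using theorem 2.1(a) and (T′), we get

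$$(1-\theta)\,c\,[f_0(x)-\bar f+\langle y,u\rangle]+(1-\theta^{p'})\Phi(v)\le\delta.$$

Now $f_0(x)-\bar f\ge-\langle y^*,u\rangle$ by (2.1), and $\Phi(v)=\langle v,d\rangle/p'$. This gives (5.2) with $M=1/(1-\theta)$. QED

## 6. Necessity of the conditions

The examples are made of short cycles of steps. Each cycle leaves a segment of multipliers and returns to it at a slightly different place.

**Theorem 6.1.** *Let $\Phi$ be an even penalty, let $e\ne0$, and let $\sigma$ be a nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. Suppose there is $\kappa>0$ such that, for every small $\delta>0$, there are two or three vectors $d_i$, with $v_i=\nabla\Psi(d_i)$, satisfying*

$$\langle v_i,d_i\rangle\le\delta/8,\qquad|\langle v_i,e\rangle|\le\delta/4,\qquad\sum_id_i=\gamma e,\quad|\gamma|\ge\kappa\sigma(\delta).\tag{6.1}$$

*Let $\{\delta_k\}$ be nonincreasing, with $\sum\sigma(\delta_k)=\infty$. Then there are a program satisfying (A), and a run with test (T) and $c_k\equiv1$, for which $\{y^k\}$ does not converge. The program has a unique solution and satisfies Slater's condition.*

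Proof. Choose $\bar y$ such that $\bar y+\lambda e+w\ge0$ whenever $|\lambda|\le1$ and $|w|\le1$. Consider the program

$$\text{minimize }\ \Phi(x)+|\langle e,x\rangle|-\langle\bar y,x\rangle,\quad\text{subject to }x\le0\qquad(x\in\mathbb R^m).$$

Its unique solution is $0$, and $\bar f=0=g(\bar y)$. For $y=\bar y+\lambda e+w$ as above, Young's inequality gives $g(y)\ge-\Psi(w)$ and

$$L_0(x,y)-g(y)\le2\Phi(x)+2\Psi(w)+2|\langle e,x\rangle|.\tag{6.2}$$

By (2.2), the vectors in (6.1) satisfy $\Phi(v_i)\le\delta/8$ and $\Psi(d_i)\le\delta/8$. Fix $\delta^*>0$ so small that, for $0<\delta\le\delta^*$, these vectors exist, $|d_i|\le1$, and $|\gamma|\le1/2$. As $\Phi$ is even, they may all be reversed, so either sign of $\gamma$ is available.

Start at $y^0=\bar y$. The $j$-th cycle ($j\ge1$) begins at a point $\bar y+\lambda e$. It takes in turn the steps $d_i$ that belong to $\delta=\min\{\delta_{3j},\delta^*\}$, and so ends at $\bar y+(\lambda+\gamma)e$. Choose $\gamma>0$ until $\lambda\ge1/2$, then $\gamma<0$ until $\lambda\le-1/2$, and so on. By monotonicity $\sum_j\sigma(\delta_{3j})=\infty$, so there are infinitely many reversals. Thus $\lambda$ stays in $[-1,1]$ and $\{y^k\}$ does not converge.

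For a step $d_i$ take $x^k=v_i$. The unconstrained maximizer in (2.4) is $y^k+d_i$. It is nonnegative, so it is the updated multiplier. It has the form $\bar y+\lambda'e+w$, with $|\lambda'|\le1$ and $w$ equal to $d_1$, $-d_3$ or $0$. By (6.2), the left side of (T) is at most $\delta$. Finally, $\delta\le\delta_k$, because the indices of the $j$-th cycle are less than $3j$. QED

The main result uses one fact about normed spaces. Write $d\perp e$ if $\|d+\lambda e\|\ge\|d\|$ for all real $\lambda$. James (1947) proved that a real normed space of dimension at least three is an inner product space if $d\perp e$ and $d'\perp e$ always imply $d+d'\perp e$.

**Theorem 6.2.** *Let $\{\delta_k\}$ be nonnegative and nonincreasing.*

*(a) For a norm penalty with a Euclidean norm and $m\ge2$, the sequence $\{\delta_k\}$ is admissible if and only if $\sum\omega(\delta_k)<\infty$.*

*(b) For a norm penalty with a non-Euclidean norm and $m\ge3$, it is admissible if and only if $\sum\psi^{-1}(\delta_k)<\infty$.*

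*(c) The criterion in (b) also holds for a separable penalty with $m\ge3$ and $\liminf_{t\downarrow0}|1-2\phi'(t)/\phi'(2t)|>0$.*

*(d) If $\psi(s)=|s|^p/p$, then (a) and (b) remain true with (T′) in place of (T).*

*Whenever the relevant series diverges, dual convergence can fail with $c_k\equiv1$, on a program with a unique solution and a compact multiplier set.*

Proof. Sufficiency is contained in theorems 5.1–5.3. For necessity we verify (6.1). This also covers (d), since (T) implies (T′). The last assertion follows because Slater's condition makes $\bar Y$ compact.

(a) Let $e,e'$ be orthonormal for $\|\cdot\|$. Choose $s>0$ with $\psi(s)\le\delta$ and $s\beta\ge\omega(\delta)/2$, where $\beta=\min\{1,\delta s/\psi(s)\}$. Put $\tau=s/16$, $b=\beta/8$, and

$$d_{1,2}=\tau\big(be\pm\sqrt{1-b^2}\,e'\big).$$

By (2.3), $\langle v_i,d_i\rangle=\tau\psi'(\tau)\le\psi(s)/8\le\delta/8$. The same inequality gives $\psi'(\tau)\le2\psi(s)/s$, so $|\langle v_i,e\rangle|=b\psi'(\tau)\le\delta/4$. Finally, $\gamma=2\tau b\ge\omega(\delta)/128$.

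(b) By James's theorem there are $e,b_1,b_2$ with $b_1\perp e$ and $b_2\perp e$, but not $b_1+b_2\perp e$. Let $\lambda e$ be the point of $\mathbb Re$ nearest to $b_1+b_2$ in the norm $\|\cdot\|$. Then $\lambda\ne0$, and $b_3=\lambda e-b_1-b_2$ satisfies $b_3\perp e$. Scale the $b_i$ and $\lambda$ together so that $\|b_i\|\le1$.

Put $d_i=\tau b_i$, with $\tau=\psi^{-1}(\delta)/16$. Since $d_i$ minimizes $\Psi$ on $d_i+\mathbb Re$, we have $\langle v_i,e\rangle=0$. By (2.3), $\langle v_i,d_i\rangle\le\tau\psi'(\tau)\le\delta/8$. Finally, $\gamma=\lambda\psi^{-1}(\delta)/16$.

(c) Work in the first three coordinates, with $e=(1,1,1)$. Put $s=\psi^{-1}(\delta)/32$ and $2t=\psi'(s)$, so that $s=\phi'(2t)$. Let $v_1,v_2,v_3$ be the cyclic permutations of $(2t,-t,-t)$, and let $d_i=\nabla\Phi(v_i)$. Then $\langle v_i,e\rangle=0$ and

$$\langle v_i,d_i\rangle\le4ts\le2\psi(2s)\le\delta/8.$$

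Moreover $\gamma=\phi'(2t)-2\phi'(t)$. By hypothesis, $|\gamma|$ is at least a fixed positive multiple of $s$ for small $\delta$. QED

We finish by showing that, for even penalties, the angle condition of theorem 5.1 is necessary even under exact minimization.

**Theorem 6.3.** *For an even penalty $\Phi$, the following are equivalent.*

*(i) Condition (5.1) holds near $0$ for some $\alpha>0$.*

*(ii) On every program satisfying (A), every run with $\delta_k\equiv0$ and $0<\inf c_k\le\sup c_k<\infty$ is convergent.*

Proof. Theorem 5.1 shows that (i) implies (ii). Suppose (i) fails. Then there are nonzero $b_i\to0$ such that the cosine of the angle between $b_i$ and $\nabla\Psi(b_i)$ tends to $0$.

Let $B_i=\{\Psi\le\Psi(b_i)\}$, and let $r_i$ be the radius of the largest ball about $0$ in $B_i$. Since $\nabla\Psi(b_i)$ is an outer normal to $B_i$ at $b_i$, we have $r_i/|b_i|\to0$. The norms $\nu_i$ with unit balls $B_i/r_i$ have maximum $1$ on the unit sphere, and $\nu_i(b_i/|b_i|)\to0$. Along a subsequence they converge, locally uniformly, to a seminorm $\nu$. There are unit vectors $e,e'$ with $\nu(e)=0$ and $\nu(e')=1$.

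Fix $z=\pm e+\beta e'$ with $\beta>0$, and take $t_i>0$ with $t_iz$ on the boundary of $B_i$. Then $t_i\to0$, and $\nabla\Psi(t_iz)$ is a positive multiple of some $\xi_i\in\partial\nu_i(z)$. We have $|\langle\xi_i,e\rangle|\le\nu_i(e)\to0$ and $\langle\xi_i,z\rangle=\nu_i(z)\to\beta$. Hence $\langle\xi_i,e'\rangle\to1$.

With $\beta_j=2^{-j}$, we can therefore choose successively, for $j\ge1$,

$$d_j=\lambda_j\big((-1)^je+\beta_je'\big),\qquad0<\lambda_j\le1,$$

such that $v_j=\nabla\Psi(d_j)$ and $a_j=\langle v_j,e'\rangle$ satisfy

$$0<a_{j+1}\le a_j/3,\qquad|\langle v_j,e\rangle|\le\beta_{j+1}a_j/8.\tag{6.3}$$

Build a polygonal line in the plane of points $\bar y+Xe+He'$, starting at $\bar y$. Its $j$-th side repeats the step $d_j$ until $(-1)^jX\ge1$, and ends at a vertex $z_j$. Then $|X|\le2$ throughout, and the $j$-th side raises $H$ by an amount between $\beta_j$ and $4\beta_j$. The line is bounded, and we choose $\bar y$ so that its closed convex hull $B$ lies in $\mathbb R^m_+$.

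Let $\chi$ be a continuous function on the line that agrees, on the $j$-th side, with an affine function $\ell_j$ of gradient $v_j$. By (6.3), its slope with respect to $H$ on that side lies in $[a_j/2,3a_j/2]$. We claim that $\chi\le\ell_j$ on the whole line, for every $j$.

For $z$ on the line, write $z-z_j=X'e+H'e'$. Then $|X'|\le4|H'|/\beta_{j+1}$. This is clear on sides $j$ and $j+1$, and elsewhere $|H'|\ge\beta_{j+1}$ and $|X'|\le4$. Together with (6.3), it gives

$$\chi(z)-\chi(z_j)\le\tfrac32a_{j+1}H'\le\tfrac12a_jH'\le\langle v_j,z-z_j\rangle\qquad(H'\ge0),$$

$$\chi(z)-\chi(z_j)\le\tfrac12a_jH'\le\tfrac32a_{j+1}H'\le\langle v_{j+1},z-z_j\rangle\qquad(H'\le0).$$

Thus $\chi\le\ell_j$ after side $j$, and $\chi\le\ell_{j+1}$ before side $j+1$. This proves the claim.

Let $g=\inf_j\ell_j$ on $B$, and $g=-\infty$ elsewhere. This is a closed proper concave function, and $v_j\in\partial g(z)$ for $z$ on side $j$. Put

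$$f_0(x)=\max_{y\in B}\,[g(y)-\langle y,x\rangle],\qquad f(x)=x.$$

By biconjugation, $g$ is the dual function of this program. Since $B\subseteq\mathbb R^m_+$, we have $\bar f=f_0(0)=\max g$, so (A) holds.

Take $y^0=\bar y$, $c_k\equiv1$, and $x^k=v_j$ for the steps on side $j$. The updated multiplier is $y^{k+1}=y^k+d_j$. Test (T) holds with $\delta_k=0$, because $v_j\in\partial g(y^{k+1})$. The dual sequence follows the polygonal line, and does not converge. QED

For example, $\Phi(v)=v_1^2/2+v_2^4/4$ violates (i) along $d=\nabla\Phi(t^2,t)$ as $t\downarrow0$. So giving two constraints different penalty exponents can destroy dual convergence of the exact method.
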